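\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Decentralized Goal Assignment and Collision Avoidance at No Loss of Convergence Rate for Well-Separated Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ interchangeable single-integrator robots in obstacle-free $\mathbb R^n$ that must stay more than $d_s$ apart and can trade goals only with nearby robots. Panagou, Turpin and Kumar proposed a switched controller for this task, and their main theorem asserts safety and almost global asymptotic stability. We obtain quantitative guarantees that are uniform in $N$. For $0<\varepsilon\le1$, suppose that the communication range is at least $(1+\varepsilon)d_s$, the robots start at least $(1+\varepsilon/2)d_s$ apart, and the goals are at least $C_n\varepsilon^{-3}d_s$ apart, where $C_n$ is a very large constant that depends only on the dimension. Then a one-hop policy without a common clock is collision-free from every such start and every initial assignment. The sum of squared distances to the goals decays at least as fast as it would if collisions were ignored. The root-mean-square path length is at most $L+O(\varepsilon^{-1}d_s\ln(1+L/d_s))$, where $L$ is the initial root-mean-square distance to the goals. For closely spaced goals, a variant that uses a common timer and a known bound on the initial data is safe and converges from every collision-free start, with weaker bounds.
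\end{abstract}

\section{Introduction}

When robots are interchangeable, a good assignment of goals does much of the work of collision avoidance. Turpin, Michael and Kumar \cite{capt} showed that an assignment minimizing the sum of squared distances makes synchronized straight-line motion safe, provided that the starts, and likewise the goals, are more than $\sqrt2\,d_s$ apart. Centralized planners with length guarantees also exist among obstacles, again under separation assumptions \cite{solovey,farhana}. All of these methods need the whole instance in advance.

With a limited communication range, the assignment has to be revised during the motion. The decentralized algorithm of \cite{capt} swaps the goals of neighboring robots, but does not guarantee safety. Panagou, Turpin and Kumar \cite{ptk} combined optimal reassignment within each connected group with a vector-field avoidance law. Their main theorem \cite[Sec.~V-C]{ptk} states that the resulting planar system is collision-free and almost globally asymptotically stable. It excludes a set of initial conditions of measure zero, and it bounds neither the convergence time nor the detours caused by avoidance.

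Other work has moved to discrete models or relies on conditional guarantees. On graphs there are distance-optimal schedules \cite{yu} and algorithms based on goal swapping \cite{wang,tswap,tpswap}. In continuous space, Dergachev and Yakovlev \cite{decunav} treat obstacles and inconsistent initial assignments, but their completeness proof assumes that the avoidance layer is safe and keeps making progress. Learned policies have also been proposed \cite{goarin}. To our knowledge, no decentralized controller in continuous space has been proved to combine safety with the nominal convergence rate and nearly nominal path lengths for teams of arbitrary size.

\subsection{Overview and Contributions}

We retain the robot model, the nominal controller and the Lyapunov function of \cite{ptk}, together with its division into an assignment policy and an avoidance policy. Both policies are replaced. We address two problems:
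\begin{itemize}
\item[($P_1$)] guaranteeing safety and convergence with no exceptional set among the admissible initial conditions;
\item[($P_2$)] bounding the cost of safety independently of $N$.
\end{itemize}

\textit{Contribution 1:} For well-separated goals, and starts with a prescribed margin, Theorem~\ref{thm:main} strengthens almost global asymptotic stability to exponential stability at the nominal rate, from every such start. Avoidance adds only a logarithmic term to the root-mean-square (RMS) path length. The communication range may be any fixed number above $d_s$, and each reassignment involves at most three robots. The required goal separation does not depend on $N$ or on the distances to be traveled, but it is very large (Remark~\ref{rem:const}).

\textit{Contribution 2:} Under the same assumptions, the avoidance input of every robot integrates to $O(d_s/\varepsilon)$ over each time constant of the nominal controller. Without goal exchanges, even a centralized controller may need $\Omega(d_sN^{1/n})$ (Proposition~\ref{prop:lower}). Thus no method for labeled robots can match this guarantee.

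\textit{Contribution 3:} Theorem~\ref{thm:dense} covers the closely spaced starts and goals admitted in \cite{ptk}. It uses a common timer and a known ball containing the starts and goals, which the robots may leave. It gives safety and convergence from every collision-free start, but not the sharp bounds of Theorem~\ref{thm:main}.

The pairwise swap test is taken from \cite{capt}. Its three-robot analogue is a case of cyclic monotonicity \cite{rockafellar}, whose truncations are also used in assignment solvers \cite{swap}. The principle that optimal transport resists compression goes back to McCann \cite{mccann}. The new ingredient is a short sidestep along the difference of two goals. The three-robot inequality shows that the nominal motion quickly removes any robot standing in the way of such a step.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:switched} fixes the notion of solution. Sections~\ref{sec:assign} and~\ref{sec:avoid} present the two policies and the proofs. Section~\ref{sec:compare} contains lower bounds and communication requirements, and Section~\ref{sec:end} concludes.

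\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents with dynamics $\dot r_i=u_i$ in $\mathbb R^n$, $n\ge2$, and $N$ fixed goal locations. At each time the goals are assigned bijectively to the agents, and $g_i$ denotes the goal held by agent $i$. The initial assignment is arbitrary. Write
\begin{gather*}
e_i=g_i-r_i,\qquad r_{ij}=r_i-r_j,\qquad g_{ij}=g_i-g_j,\\
d_{ij}=\|r_{ij}\|,\qquad V=\sum_i\|e_i\|^2,\qquad L=\sqrt{V(0)/N}.
\end{gather*}
A motion is \emph{collision-free} if $d_{ij}(t)>d_s$ for all $i\ne j$ and $t\ge0$. Its RMS path length is
\[
\ell=\Big(\frac1N\sum_i\ell_i^2\Big)^{1/2},\qquad \ell_i=\int_0^\infty\|u_i\|\,dt .
\]

Agent $i$ knows $r_i$ and $g_i$, and can communicate with agent $j$ when $d_{ij}\le R_c$, where $R_c>d_s$. As in \cite{ptk}, communication is reliable and instantaneous, and the inputs are not saturated.

Fix a common gain $\lambda>0$ and a margin $\varepsilon\in(0,1]$ with $(1+\varepsilon)d_s\le R_c$. The design parameters are
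\begin{equation}\label{eq:param}
\begin{gathered}
h=\frac{\varepsilon d_s}{8},\qquad R_s=d_s+4h,\qquad R=d_s+7h,\\
\tau=\frac{h^2}{32\lambda R^2},\qquad m=\frac{8R}{h},\qquad
\Delta=1250\cdot5^n\,\frac{R^4}{h^3}.
\end{gathered}
\end{equation}
Note that $h<R<2d_s$ and $R+h\le R_c$. Also $\Delta\le C_n\varepsilon^{-3}d_s$, where $C_n$ depends only on $n$.

\begin{assumption}\label{ass}
The initial positions are pairwise at least $R_s=(1+\varepsilon/2)d_s$ apart, and the goals are pairwise at least $\Delta$ apart.
\end{assumption}

Assumption~\ref{ass} is in force everywhere except in Section~\ref{sec:dense}.

\begin{remark}\label{rem:const}
The constants are chosen to keep the proofs short. For $n=2$ and $\varepsilon=1$, \eqref{eq:param} gives $\Delta\approx2\times10^8d_s$. Our results therefore describe how the cost of safety scales with $N$ and $L$. They are not a practical tuning rule.
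\end{remark}

\noindent\emph{Problem Description:} If collisions are ignored and the assignment is kept, the nominal controller
\begin{equation}\label{eq:nominal}
u_i=\lambda e_i
\end{equation}
gives $V(t)=e^{-2\lambda t}V(0)$ and $\ell=L$; compare \cite[Lemma~1]{ptk}. We seek a decentralized collision-free policy that preserves the first of these as an upper bound and nearly preserves the second.

\section{Notions from Switched Systems}\label{sec:switched}

The closed loop will be a switched system with state-dependent switching and hysteresis \cite{liberzon}. Each agent is in one of three modes, \emph{ready}, \emph{stepping} or \emph{resting}, and all agents are initially ready. Agents that are not stepping apply \eqref{eq:nominal}. A \emph{switch} is an exchange of goals or a change of mode.

\begin{definition}
In an \emph{execution}, enabled switches are performed without delay, one at a time and in any order. All conditions are re-evaluated after each switch. When no switch is enabled, the state follows the differential equations until one is. A time at which no switch occurs is called \emph{regular}.
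\end{definition}

For a fixed discrete state, each switching condition below defines a closed set, and the vector field is locally Lipschitz with linear growth. Hence an execution can always be continued, and no switch is enabled at a regular time. Lemma~\ref{lem:descent} will exclude Zeno behavior. All results hold for every execution, so ties may be broken arbitrarily.

\section{The Local Goal Assignment Policy}\label{sec:assign}

\noindent\textbf{Exchange rule.} Consider a non-stepping agent $i$ together with one or two non-stepping agents within distance $R$ of it. These agents permute their goals whenever doing so lowers $V$ by at least $2d_s^2$.

\medskip
The change in $V$ depends only on the participants, so agent $i$ can evaluate the rule. Define $M_{ij}=r_{ij}^Tg_{ij}$. When neither $i$ nor $j$ is stepping,
\begin{equation}\label{eq:q}
\frac{d}{dt}\,d_{ij}^2=2\lambda\,(M_{ij}-d_{ij}^2).
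\end{equation}

\begin{problem}
Determine how the exchange rule constrains the relative motion of neighbors.
\end{problem}

\begin{lemma}\label{lem:mono}
At a regular time, let $i\neq j$ be non-stepping agents with $d_{ij}\le R$. Then
\begin{equation}\label{eq:two}
M_{ij}>-d_s^2 .
\end{equation}
If $k$ is a third non-stepping agent with $d_{ik}\le R$, then
\begin{equation}\label{eq:three}
M_{jk}>\max\{0,\;g_{ij}^Tr_{ki}\}-d_s^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Swapping the goals of $i$ and $j$ changes $V$ by $2M_{ij}$, and swapping those of $j$ and $k$ changes it by $2M_{jk}$. Giving $g_j$ to $i$, $g_k$ to $j$ and $g_i$ to $k$ changes it by
\[
2\big(g_i^Tr_{ik}+g_j^Tr_{ji}+g_k^Tr_{kj}\big)=2\big(M_{jk}-g_{ij}^Tr_{ki}\big).
\]
No exchange is enabled, so each of these changes exceeds $-2d_s^2$.
\end{IEEEproof}

By \eqref{eq:q} and \eqref{eq:two}, neighbors approach each other slowly, however fast they travel. By \eqref{eq:three}, a neighbor $k$ that lies well ahead of $i$ in the direction $g_{ij}$ recedes quickly from $j$.

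\section{Collision Avoidance Policy}\label{sec:avoid}

The slow approach permitted by \eqref{eq:two} may continue while other agents keep changing the goals of a pair. We offset it by occasional steps of length $h$.

\subsection{Detecting Conflicts}

For $i\ne j$ let $\nu_{ij}=g_{ij}/\|g_{ij}\|$.

\begin{definition}
An agent $k\ne i$ \emph{obstructs} the ordered pair $(i,j)$ if $d_{ik}<R_s$ and, in addition, either $k$ is stepping or $\nu_{ij}^Tr_{ki}>h/4$.
\end{definition}

\noindent\textbf{Step rule.} A ready agent $i$ starts a step if there is an agent $j\neq i$ such that
\begin{equation}\label{eq:trigger}
d_{ij}\le R_s,\qquad \nu_{ij}^T(e_i+e_j)\ge0,
\end{equation}
and no agent obstructs $(i,j)$.

\medskip
Since $\nu_{ji}=-\nu_{ij}$, the second inequality in \eqref{eq:trigger} always holds for at least one of $(i,j)$ and $(j,i)$.

\subsection{Resolving Conflicts}

On starting a step, agent $i$ stores the direction $\nu_i=\nu_{ij}$ and sets $s_i=0$. During the step it keeps its goal and applies
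\begin{align}
u_i&=\lambda e_i+\mu_i\nu_i,\qquad \dot s_i=\mu_i,\label{eq:step}\\
\mu_i&=\lambda\max\Big\{\Delta,\;m\max_{k\ne i}\chi(d_{ik})\|e_k-e_i\|\Big\}.\label{eq:mu}
\end{align}
Here $\chi$ equals $1$ on $[0,R]$, vanishes on $[R+h,\infty)$, and is linear in between. The step ends when $s_i=h$. The agent then rests for time $\tau$, after which it is ready again.

Set $\mu_i=0$ when $i$ is not stepping. A step lasts at most $h/(\lambda\Delta)<\tau$. Because of the rest period, an interval $J$ of length at most $\tau$ overlaps at most one step of each agent in a set of positive measure. In particular,
\begin{equation}\label{eq:window}
\int_J\mu_i\,dt\le h .
\end{equation}

We first show that steps never impede convergence. This part of the analysis does not use safety.

\begin{lemma}\label{lem:descent}
Every execution has finitely many switches and is defined for all $t\ge0$. A stepping agent satisfies $\nu_i^Te_i>\Delta/4$. The function $V$ does not increase at switches, and at regular times
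\begin{equation}\label{eq:descent}
\dot V\le-2\lambda V-\frac\Delta2\sum_i\mu_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $y=\nu_i^Te_i$. When the step starts, \eqref{eq:trigger} gives
\[
2y\ge\nu_{ij}^T(e_i-e_j)\ge\|g_{ij}\|-d_{ij}\ge\Delta-R .
\]
During the step $\dot y=-\lambda y-\mu_i$. The step lasts at most $h/(\lambda\Delta)$, and $\mu_i$ integrates to at most $h$. Therefore
\[
y\ge\Big(1-\frac h\Delta\Big)\frac{\Delta-R}{2}-h\ge\frac{\Delta-R-3h}{2}>\frac\Delta4
\]
throughout the step. Since $\dot V=-2\lambda V-2\sum_i\mu_i\nu_i^Te_i$, we obtain \eqref{eq:descent}.

Each exchange lowers $V$ by at least $2d_s^2$, and mode changes leave $V$ unchanged. By \eqref{eq:descent}, each completed step accounts for a decrease of at least $\Delta h/2$. Thus any initial part of an execution contains at most $V(0)/(2d_s^2)$ exchanges and at most $N+2V(0)/(\Delta h)$ steps. Each step involves at most three mode changes. The number of switches is therefore finite, and the execution extends to all $t\ge0$.
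\end{IEEEproof}

\begin{problem}
Show that a close pair never waits long for a step, and that the step restores the distance lost while waiting.
\end{problem}

\begin{lemma}\label{lem:slow}
Let $0\le t-t'\le\tau$, and suppose that $d_{ik}\ge d_s$ on $[t',t]$.
\begin{enumerate}
\item[(a)] If $d_{ik}\le R$ on $[t',t]$, then $d_{ik}(t)>d_{ik}(t')-3h$.
\item[(b)] If $d_{ik}(t)\le R_s$, then $d_{ik}<R$ on $[t',t]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) If neither agent is stepping, \eqref{eq:q} and \eqref{eq:two} give
\[
\dot d_{ik}\ge-\lambda\big(d_s^2/d_{ik}+d_{ik}\big)\ge-2\lambda R .
\]
If at least one is stepping, \eqref{eq:mu} gives $\lambda\|e_i-e_k\|\le(\mu_i+\mu_k)/m$, so $\|\dot r_{ik}\|\le(1+1/m)(\mu_i+\mu_k)$. By \eqref{eq:window}, the total decrease is at most
\[
2\lambda R\tau+2h\Big(1+\frac1m\Big)=2h+\frac{5h^2}{16R}<3h .
\]
(b) Otherwise, apply (a) from the last time in $[t',t]$ at which $d_{ik}=R$. This gives $d_{ik}(t)>R-3h=R_s$, a contradiction.
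\end{IEEEproof}

The next lemma is where the exchanges among three agents are used.

\begin{lemma}\label{lem:wait}
Suppose that all inter-agent distances are at least $d_s$ on $J=[t,t+\tau]$. Then no two agents $i,j$ can both be ready and satisfy $d_{ij}\le R_s$ throughout the interior of $J$.
\end{lemma}

\begin{IEEEproof}
Suppose that $i$ and $j$ do. No step is enabled at a regular time. Hence, at almost every time in $J$, at least one of $(i,j)$ and $(j,i)$ is obstructed. We show that each is obstructed for a total time less than $\tau/2$. By symmetry it suffices to consider $(i,j)$.

\emph{Possible obstructors.} Agent $j$ does not obstruct $(i,j)$ at a regular time, because it is not stepping and
\[
\nu_{ij}^Tr_{ji}=-M_{ij}/\|g_{ij}\|<d_s^2/\Delta<h/4 .
\]
Let $\mathcal A$ be the set of agents $k\ne i,j$ with $d_{ik}\le R_s$ at some time in $J$, and let $t_k$ be the last such time. By Lemma~\ref{lem:slow}(b), $d_{ik}<R$ on $[t,t_k]$. At time $t$, the open balls of radius $d_s/2$ around the agents of $\mathcal A$ are disjoint and lie within distance $R+d_s/2<5d_s/2$ of $r_i$. Comparing volumes gives $|\mathcal A|\le5^n$.

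\emph{Time used by one obstructor.} Fix $k\in\mathcal A$. It can obstruct $(i,j)$ only during $[t,t_k]$. Up to finitely many instants, $[t,t_k]$ consists of at most one interval on which $k$ is stepping, of length at most $h/(\lambda\Delta)$, and at most two other intervals. On the latter, none of $i,j,k$ is stepping. Let $E$ be the set of times in these other intervals at which $k$ obstructs $(i,j)$.

On $E$ we have $g_{ij}^Tr_{ki}>\Delta h/4$. Also $d_{jk}\le2R$ on $[t,t_k]$. So \eqref{eq:q} and \eqref{eq:three} give, on the intervals where $k$ is not stepping,
\[
\frac d{dt}\,d_{jk}^2\ge-10\lambda R^2+\frac{\lambda\Delta h}{2}\,\mathbf 1_E .
\]
This holds at every regular time, whichever goals the three agents then have. On each of the two intervals, $d_{jk}^2$ increases by at most $4R^2$. Integrating,
\[
\frac{\lambda\Delta h}{2}\,|E|\le8R^2+10\lambda R^2\tau\le9R^2 .
\]
Thus $k$ obstructs $(i,j)$ for a time of at most
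\[
\frac{18R^2}{\lambda\Delta h}+\frac{h}{\lambda\Delta}\le\frac{19R^2}{\lambda\Delta h}.
\]

Summing over $\mathcal A$ and using \eqref{eq:param}, the pair $(i,j)$ is obstructed for a time of at most
\[
\frac{19\cdot5^nR^2}{\lambda\Delta h}=\frac{19\,h^2}{1250\,\lambda R^2}=\frac{608}{1250}\,\tau<\frac\tau2 ,
\]
as required.
\end{IEEEproof}

A step benefits every close neighbor of the stepping agent, whichever neighbor triggered it.

\begin{lemma}\label{lem:gain}
Suppose that agent $i$ starts a step at time $t$, that $t'$ lies within this step, and that $d_{ij}<R_s$ on $[t,t']$ for some $j\ne i$. Then
\[
d_{ij}^2(t')-d_{ij}^2(t)\ge-5h^2/16 .
\]
If the step ends at $t'$, the left-hand side is at least $h^2/4$.
\end{lemma}

\begin{IEEEproof}
Let $a=r_{ij}(t)$. Agent $j$ was not obstructing when the step began, so it was not stepping and $\nu_i^Ta\ge-h/4$. It cannot start a step while $i$ is stepping at distance less than $R_s$. With $s=s_i(t')\in[0,h]$, it follows that
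\[
r_{ij}(t')=a+s\nu_i+\xi,\qquad \xi=\lambda\int_t^{t'}(e_i-e_j)\,d\sigma .
\]
By \eqref{eq:mu}, $\|\xi\|\le h/m$, even if $j$ changes its goal in the meantime. Since $\|a+s\nu_i\|\le R$,
\begin{align*}
d_{ij}^2(t')&\ge\|a+s\nu_i\|^2-2Rh/m\\
&\ge\|a\|^2+s^2-hs/2-h^2/4 .
\end{align*}
The function $s^2-hs/2-h^2/4$ has minimum $-5h^2/16$ and equals $h^2/4$ at $s=h$.
\end{IEEEproof}

\subsection{Ensuring Stability, Safety and Short Paths}

\begin{problem}
Combine the two policies and bound the cost of safety uniformly in $N$.
\end{problem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put $B=1056\,d_s/\varepsilon$. For every $N$ and every initial assignment, every execution of the exchange and step rules has the following properties.
\begin{enumerate}
\item[(i)] It is collision-free.
\item[(ii)] It has finitely many switches, and for all $t\ge0$,
\[
V(t)\le e^{-2\lambda t}\,V(0).
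\]
In particular, the agents converge to distinct goals.
\item[(iii)] For every agent $i$ and every $t\ge0$,
\[
\int_t^{t+1/\lambda}\|u_i-\lambda e_i\|\,d\sigma\le B .
\]
\item[(iv)] The RMS path length satisfies
\[
\ell\le L+2B\ln(1+L/d_s).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Suppose that $t_1$ is the first time at which some pair $i,j$ has $d_{ij}=d_s$. Let $t_0$ be the last time before $t_1$ with $d_{ij}=R_s$. It exists because $d_{ij}(0)\ge R_s$. All distances are at least $d_s$ on $[0,t_1]$, and $d_{ij}<R_s$ on $(t_0,t_1]$. By Lemma~\ref{lem:slow}(a), we have $t_1>t_0+\tau$ and $d_{ij}>R_s-3h=d_s+h$ on $[t_0,t_0+\tau]$.

Let $t_*\in[t_0,t_0+\tau]$ be the earliest time by which all steps of $i$ and $j$ begun at or before $t_0$ have ended. Then
\begin{equation}\label{eq:tstar}
d_{ij}^2(t_*)>(d_s+h)^2>d_s^2+h^2 .
\end{equation}
On $(t_0,t_1]$, neither agent can start a step while the other is stepping. Hence $[t_*,t_1]$ splits into non-overlapping steps of $i$ or $j$, each begun after $t_0$, and \emph{gaps} during which neither agent is stepping. Only the last step can be incomplete.

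Every gap is shorter than $2\tau$. Otherwise, both agents would be ready after its first $\tau$ time units and would remain so for a further time $\tau$, contrary to Lemma~\ref{lem:wait}. In a gap, \eqref{eq:q} and \eqref{eq:two} give $\frac d{dt}d_{ij}^2\ge-4\lambda R^2$. So a gap lowers $d_{ij}^2$ by at most $8\lambda R^2\tau=h^2/4$.

By Lemma~\ref{lem:gain}, each complete step makes up for the gap preceding it. At most one gap and one incomplete step remain. With \eqref{eq:tstar},
\[
d_{ij}^2(t_1)\ge d_{ij}^2(t_*)-\frac{h^2}4-\frac{5h^2}{16}>d_s^2,
\]
a contradiction.

(ii) This follows from Lemma~\ref{lem:descent}.

(iii) We have $\|u_i-\lambda e_i\|=\mu_i$. Cover $[t,t+1/\lambda]$ by intervals of length $\tau$ and use \eqref{eq:window}. The integral is at most
\begin{equation}\label{eq:B}
h\Big(1+\frac1{\lambda\tau}\Big)=h+\frac{32R^2}{h}\le\frac{33R^2}{h}\le B .
\end{equation}

(iv) For $p=0,1,\dots$ let $H_{ip}=\int_{p\tau}^{(p+1)\tau}\mu_i\,dt$. Then $H_{ip}\le h$ by \eqref{eq:window}. By \eqref{eq:descent} and (ii),
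\[
\sum_iH_{ip}\le\frac2\Delta\,NL^2e^{-2\lambda p\tau}.
\]
Put $A=L/d_s$. Since $h\Delta\ge2d_s^2$, these two bounds give
\[
\Big(\frac1N\sum_iH_{ip}^2\Big)^{1/2}\le h\min\{1,Ae^{-\lambda p\tau}\}.
\]
Now $\ell_i\le\lambda\int_0^\infty\|e_i\|\,dt+\sum_pH_{ip}$, so Minkowski's inequality yields
\[
\ell\le\lambda\int_0^\infty\!\sqrt{V/N}\,dt+h\sum_{p\ge0}\min\{1,Ae^{-\lambda p\tau}\}.
\]
The first term is at most $L$ by (ii). The sum is at most
\[
\min\{1,A\}+\frac1{\lambda\tau}\int_0^\infty\min\{1,Ae^{-\sigma}\}\,d\sigma .
\]
The integral equals $A$ for $A\le1$ and $1+\ln A$ for $A\ge1$. Both it and $\min\{1,A\}$ are at most $2\ln(1+A)$. The claim follows from \eqref{eq:B}.
\end{IEEEproof}

\begin{remark}
Speeds remain comparable to the nominal speeds nearby. A stepping agent has $\Delta<4\|e_i\|$, so \eqref{eq:step} and \eqref{eq:mu} give
\[
\|u_i\|\le\frac{257}{\varepsilon}\,\lambda\max_{k:\,d_{ik}\le R_c}\|e_k\|,
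\]
where $k=i$ is included. Moreover, once $V\le\Delta^2/16$, no agent is stepping and all distances are at least $\Delta/2$. From then on the closed loop is exactly \eqref{eq:nominal}.
\end{remark}

\subsection{Closely Spaced Goals}\label{sec:dense}

We now drop Assumption~\ref{ass}. Instead, the agents know a ball of radius $R_0$, centered at the origin, that contains all starts and goals. They may leave this ball. Each agent also has a timer started at $t=0$.

\begin{theorem}\label{thm:dense}
In this setting, suppose that the starts, and likewise the goals, are pairwise more than $d_s$ apart.
\begin{enumerate}
\item[(a)] There is a decentralized collision-free policy such that $\ell\le CR_0$ and
\[
\|e_i(t)\|\le CR_0\,e^{-\lambda(t-T)}\quad\text{for all $i$ and all }t\ge T .
\]
Here $\lambda T\le C\ln(2+R_0/d_s)$, and $C$ depends only on $n$ and $\varepsilon$.
\item[(b)] If the goals are at least $(1+\varepsilon)d_s$ apart, there is a decentralized collision-free policy under which the errors $e_i$ converge to zero from every such start and zero error is Lyapunov stable. The length bound of (a) is not claimed for this policy.
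\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $K=\Delta/d_s$ and $\bar N=(1+2R_0/d_s)^n$. A volume comparison gives $N\le\bar N$, and $N\ge2$ gives $d_s<2R_0$. The policy has three phases.

First, every agent applies $u_i=\lambda r_i$ for time $\lambda^{-1}\ln2$. All distances double, so they now exceed $R_s$.

Second, the agents run the policy of Theorem~\ref{thm:main}, with each goal $g$ replaced by $Kg$, for time $\lambda^{-1}\ln(8\sqrt{\bar N}R_0/d_s)$. Assumption~\ref{ass} holds for this instance, and every initial error is at most $(K+2)R_0\le2KR_0$. The phase is therefore collision-free. At its end, which defines $T$, Theorem~\ref{thm:main}(ii) gives $\|Kg_i-r_i\|\le Kd_s/4$ for all $i$.

Third, the agents keep their assignment and apply \eqref{eq:nominal} with the true goals. Write $r_{ij}(T)=Kg_{ij}+\zeta$, where $\|\zeta\|\le Kd_s/2\le(K-1)\|g_{ij}\|$. With $\theta=e^{-\lambda(t-T)}$,
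\[
d_{ij}(t)=\big\|(1+\theta(K-1))g_{ij}+\theta\zeta\big\|\ge\|g_{ij}\|>d_s .
\]
Also $\|e_i(T)\|\le2KR_0$, which gives the error bound. Adding the three phases and using Theorem~\ref{thm:main}(iv),
\[
\ell\le R_0+4KR_0+2B\ln(1+2KR_0/d_s)\le CR_0 .
\]

(b) We add a preliminary phase on $[0,1/\lambda]$. Agent $i$ is initially \emph{awake} if $\|e_i(0)\|>\varepsilon d_s/3$, and \emph{asleep} otherwise. Fix a polygonal curve $p(t)$ in the ball of radius $2R_0$ that starts at the origin and passes within $d_s$ of every point of that ball. Awake agents apply $u_i=\dot p(t)$. A sleeping agent stands still, and wakes as soon as an awake agent is within distance $R_c$.

The distance between two agents changes only while exactly one of them is awake, and it then exceeds $R_c$. So this phase is collision-free.

If some agent is awake initially, its path passes within $d_s$ of every initial position, so every agent is awake at time $1/\lambda$. All agents then lie within $5R_0$ of the origin, and they run the policy of (a) with $5R_0$ in place of $R_0$.

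Otherwise every agent is still asleep at time $1/\lambda$, and applies \eqref{eq:nominal} from then on. No error ever increases, all errors tend to zero, and $d_{ij}\ge(1+\varepsilon/3)d_s$. This case includes all sufficiently small initial errors, which proves Lyapunov stability.
\end{IEEEproof}

\section{Comparisons and Communication Requirements}\label{sec:compare}

\subsection{Comparison with Centralized and Fixed-Assignment Control}

The leading term in Theorem~\ref{thm:main}(iv) cannot be lowered in the worst case, and Theorem~\ref{thm:main}(iii) cannot be achieved without exchanging goals.

\begin{proposition}\label{prop:lower}
The following hold for any controller, centralized or not.
\begin{enumerate}
\item[(a)] If the initial assignment minimizes $V(0)$, every motion that converges to distinct goals has $\ell\ge L$.
\item[(b)] Let the goals be pairwise at least $\Delta$ apart and let $r_i(0)=-g_i$, so that Assumption~\ref{ass} holds. Every collision-free motion that keeps this assignment satisfies
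\[
\max_i\int_0^{1/\lambda}\|u_i-\lambda e_i\|\,dt\ge\frac{d_s}2\big(N^{1/n}-1\big).
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Each $\ell_i$ is at least the distance from $r_i(0)$ to the goal that agent $i$ reaches. The squares of these distances sum to at least $V(0)$.

(b) Let $w_i=u_i-\lambda e_i$, and let $\beta$ denote the left-hand side. At $t=\lambda^{-1}\ln2$, variation of constants gives
\[
r_i(t)=\frac{r_i(0)+g_i}{2}+\int_0^te^{-\lambda(t-\sigma)}w_i\,d\sigma ,
\]
so $\|r_i(t)\|\le\beta$ for all $i$. The agents are more than $d_s$ apart, so a volume comparison gives $N\le(1+2\beta/d_s)^n$.
\end{IEEEproof}

If the network is connected at $t=0$, the agents can first compute the optimal assignment, as in \cite{ptk}. Under Assumption~\ref{ass}, the RMS path length is then within $2B\ln(1+L/d_s)$ of the centralized optimum, even if the network later disconnects. In general, $L$ refers to the initial assignment, and we make no claim relative to the optimal one.

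\subsection{Notes on Communication and Computation}

The policy of \cite{ptk} solves an assignment problem over an entire connected group. The policy of Theorem~\ref{thm:main} uses only the positions, goals and modes of agents within distance $(1+\varepsilon)d_s\le2d_s$. By Theorem~\ref{thm:main}(i) there are fewer than $5^n$ of these. Evaluating the rules therefore takes a number of arithmetic operations that is independent of $N$. The agents need no common clock and no knowledge of $N$, of $L$, or of distant goals. Neighbors must, however, serialize their switches, as specified in Section~\ref{sec:switched}.

\section{Concluding Remarks}\label{sec:end}

For well-separated goals and starts with a fixed margin, exchanges among at most three neighbors and short sidesteps make a team of any size collision-free. The nominal exponential rate is preserved, and the RMS path length grows by at most a logarithmic term. With a common timer and a bound on the initial data, safety and convergence extend to all collision-free starts and goals.

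Three questions remain open. The first is whether the bounds of Theorem~\ref{thm:main} hold at a practical goal separation. The second is whether the logarithmic term can be replaced by a constant. The third is how to accommodate communication delays and input saturation, which the present model excludes.

\begin{thebibliography}{99}

\bibitem{capt}
M.~Turpin, N.~Michael, and V.~Kumar, ``CAPT: Concurrent assignment and planning of trajectories for multiple robots,'' \emph{Int. J. Robot. Res.}, vol.~33, no.~1, pp.~98--112, 2014.

\bibitem{solovey}
K.~Solovey, J.~Yu, O.~Zamir, and D.~Halperin, ``Motion planning for unlabeled discs with optimality guarantees,'' in \emph{Robotics: Science and Systems}, 2015. arXiv:1504.05218.

\bibitem{farhana}
T.~Farhana, O.~Filtser, and S.~Goldshtein, ``Unlabeled multi-robot motion planning with improved separation trade-offs,'' in \emph{Proc. Symp. Computational Geometry}, 2026. arXiv:2603.19502.

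\bibitem{ptk}
D.~Panagou, M.~Turpin, and V.~Kumar, ``Decentralized goal assignment and safe trajectory generation in multi-robot networks via multiple Lyapunov functions,'' arXiv:1402.3735.

\bibitem{yu}
J.~Yu and S.~M. LaValle, ``Distance optimal formation control on graphs with a tight convergence time guarantee,'' arXiv:1204.3820.

\bibitem{wang}
H.~Wang and M.~Rubenstein, ``Shape formation in homogeneous swarms using local task swapping,'' \emph{IEEE Trans. Robot.}, vol.~36, no.~3, 2020.

\bibitem{tswap}
K.~Okumura and X.~D\'efago, ``Solving simultaneous target assignment and path planning efficiently with time-independent execution,'' arXiv:2109.04264.

\bibitem{tpswap}
S.~Dergachev and K.~Yakovlev, ``Decentralized unlabeled multi-agent pathfinding via target and priority swapping,'' arXiv:2408.14948.

\bibitem{decunav}
S.~Dergachev and K.~Yakovlev, ``Decentralized unlabeled multi-agent navigation in continuous space,'' arXiv:2412.20233.

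\bibitem{goarin}
M.~Goarin, Y.~Zhou, and G.~Loianno, ``Graph neural planning and predictive control for multi-robot communication-constrained unlabeled motion planning,'' arXiv:2605.19209.

\bibitem{rockafellar}
R.~T. Rockafellar, ``Characterization of the subdifferentials of convex functions,'' \emph{Pacific J. Math.}, vol.~17, no.~3, pp.~497--510, 1966.

\bibitem{swap}
X.~Jiang, Z.~Liu, L.~Qiu, and S.~Yu, ``SWAP: A scalable, warm-startable, anytime permutation solver for optimal transport,'' arXiv:2609.28035.

\bibitem{mccann}
R.~J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol.~128, no.~1, pp.~153--179, 1997.

\bibitem{liberzon}
D.~Liberzon, \emph{Switching in Systems and Control}. Boston, MA: Birkh\"auser, 2003.

\end{thebibliography}

\end{document}
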